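\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Uu}{\mathcal U}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\renewcommand{\O}{\mathsf O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
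\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Barriers to Order-Sensitivity of Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
A scoring function is order-sensitive on line segments if moving a forecast straight towards the correct value never increases the expected score. This is the weakest of the three notions of order-sensitivity that Fissler and Ziegel studied for vector-valued functionals. We construct an elicitable, identifiable and mixture-continuous functional with values in the plane, on a convex class of distributions, for which neither new coordinates nor finitely many auxiliary forecasts lead to a continuous, non-negative, strictly consistent score with this property on a convex, $\sigma$-compact action domain. The property fails even approximately: every such score has barriers of a fixed height between correct forecasts and forecasts with arbitrarily small excess score. For changes of coordinates alone we need no regularity of the score. We show that the geometric median on a Hadamard manifold of dimension at least two has a strictly consistent score that is order-sensitive on line segments in some convex global chart if and only if the curvature is constant.
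\end{abstract}

\section{Introduction}

Anyone who has to choose between two forecasters should expect both of them to be wrong. A method of evaluation that merely recognizes the correct forecast is therefore of limited use. One also wants it to acknowledge progress: a forecaster who removes half of the error in every component should not be worse off for it. This paper shows that, for vector-valued forecasts, this modest wish can be impossible to meet.

We work in the framework of \citet{Gneiting2011}. Observations lie in a set $\O$, and their distribution belongs to a class $\F$. The quantity to be forecast is a functional $T\colon\F\to\A$ with action domain $\A\subseteq\R^k$. A scoring function $S\colon\A\times\O\to\R$ charges $S(x,y)$ for the forecast $x$ when $y$ is observed. A bar denotes integration in the second argument, as in $\bar S(x,F)=\int S(x,y)\,\mathrm dF(y)$. The distributions in our results are finitely supported, so that integrability is never an issue. We write $[x,z]$ for the straight segment from $x$ to $z$.

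\begin{defn}[Consistency and order-sensitivity]\label{def:basic}
A scoring function $S$ is \emph{strictly $\F$-consistent} for $T$ if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for each $F\in\F$. If there is such an $S$, then $T$ is \emph{elicitable}. The scoring function is \emph{$\F$-order-sensitive on line segments} for $T$ if
\[
\bar S(x,F)\le\bar S(z,F)\qquad\text{for all $F\in\F$, $z\in\A$ and $x\in[T(F),z]\cap\A$.}
\]
\end{defn}

Two further notions describe regular functionals. One calls $T$ \emph{identifiable} if there is a function $V\colon\A\times\O\to\R^k$ such that $\bar V(x,F)=0$ exactly when $x=T(F)$. For convex $\F$, one calls $T$ \emph{mixture-continuous} if $\alpha\mapsto T((1-\alpha)F+\alpha G)$ is continuous on $[0,1]$ for all $F,G\in\F$.

For $k=1$, every strictly consistent score of a surjective, mixture-continuous functional is order-sensitive \citep{Nau1985,Lambert2013,BelliniBignozzi2015}. For $k\ge2$, \citet{FisslerZiegel2017} compare metrical order-sensitivity, componentwise order-sensitivity and order-sensitivity on line segments. The first two imply the third, and they turn out to be very restrictive. The third is attained in each case examined in their Section 3.4: for ratios of expectations with a common denominator, for the pair (mean, variance), and for the pair (Value at Risk, Expected Shortfall) on a suitable action domain.

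They also point out that the third notion depends on the coordinates. This gives the evaluator some freedom. She may ask for $h\circ T$ in place of $T$, where $h$ is a bijection. More generally, she may ask for an $m$-dimensional functional $\Gamma$ from which $T$ can be computed, for instance for $T$ together with some auxiliary forecasts. This device makes the variance and Expected Shortfall accessible to elicitation, and it underlies the theory of elicitation complexity \citep{Lambert2008,FrongilloKash2021}. Hence, two questions determine how far the positive results can be extended.
\begin{enumerate}[(i)]
\item Does every elicitable functional have a strictly consistent score that is order-sensitive on line segments in suitable coordinates?
\item If not, do finitely many auxiliary forecasts help?
\end{enumerate}

The closest earlier work concerns the much stronger requirement that the score be convex. \citet{FinocchiaroFrongillo2018} construct convex scores for continuous real-valued elicitable functionals on finite observation domains, under regularity conditions. Lower bounds on the dimension needed for a convex score are due to \citet{RamaswamyAgarwal2016} and \citet{FinocchiaroETAL2021}. These bounds come from the absence of large affine pieces in the level sets of the target, so they cannot exceed $k$ for an identifiable $k$-dimensional functional. The bounds of \citet{Jia2026} go beyond identification, but they concern the existence of a strictly consistent score and not its shape. Order-sensitivity on line segments only says that the sublevel sets of the expected score are star-shaped. It provides neither subgradients nor convex sublevel sets.

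We answer (i) in the negative by means of a familiar functional. On a Hadamard manifold of dimension at least two, the geometric median has a strictly consistent score that is order-sensitive on line segments in some convex global chart if and only if the curvature is constant (Theorem \ref{thm:median}). This excludes the affine-invariant median of covariance matrices.

Our main result, Theorem \ref{thm:main}, answers (ii) in the negative for scores that are continuous and bounded below. We construct a two-dimensional least squares functional $T$ on a convex class which is elicitable, identifiable, mixture-continuous and surjective. Let $\Gamma$ be any functional that determines $T$, with a convex and $\sigma$-compact action domain of any finite dimension. Then every continuous, strictly consistent score for $\Gamma$ that is bounded below has a \emph{barrier}. That is, there are forecasts with arbitrarily small excess score whose straight path to the correct value passes through an excess score of a fixed size. No regularity is required of $\Gamma$ or of the map that recovers $T$. The score defining $T$ comes from an arbitrarily small smooth perturbation of the hyperbolic metric, and without the perturbation it is order-sensitive on line segments.

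In Section \ref{sec:analytic}, we derive consequences of the finite dimension of $\Gamma$ that hold for arbitrary continuous scores. Section \ref{sec:os} introduces barriers and proves the two theorems. The metric is constructed in Appendix \ref{app}.

\section{Analytic properties of elicitable functionals}\label{sec:analytic}

Let $\M$ be the cone of finitely supported non-negative measures on $\O$, and let $\M(\Y)$ consist of those supported in $\Y\subseteq\O$. We write $|F|$ for the total mass of $F$. Let $\F\subseteq\M$ be a non-empty class of probability measures, and let $\Cc$ be the set of their positive multiples. Throughout this section we assume that
\begin{equation}\label{eq:ideal}
\Cc+\M\subseteq\Cc .
\end{equation}
Moreover, $\B\subseteq\R^m$, $m\ge1$, is $\sigma$-compact,\footnote{That is, a countable union of compact sets. All open sets and all closed sets qualify.} and $L\colon\B\times\O\to\R$ is strictly $\F$-consistent for $\Gamma\colon\F\to\B$, with $L(\cdot,y)$ continuous for each $y$. We extend $\Gamma$ to $\Cc$ by $\Gamma(F)=\Gamma(F/|F|)$, and we define the minimal expected score
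\[
R(F)=\inf_{b\in\B}\bar L(b,F),\qquad F\in\M .
\]
As an infimum of linear functions, $R$ is concave, positively homogeneous, and upper semicontinuous on $\M(\Y)$ for finite $\Y$.

\subsection{Level sets}

For $F\in\Cc$, we have $\Gamma(F)=b$ if and only if $\bar L(b,F)\le\bar L(b',F)$ for all $b'\in\B$. Hence, along any affine family in $\Cc$, the level sets of $\Gamma$ are relatively closed and convex \citep{Osband1985}. Although $\Gamma$ is not assumed to be continuous or identifiable, its level sets have codimension at most $m$ at every point.

\begin{lem}\label{lem:flat}
Let $\Omega\subseteq\R^r$ be open and convex, let $\ph\colon\Omega\to\Cc$ be affine, and let $\sigma^*\in\Omega$. The vectors $v$ such that $\Gamma(\ph(\sigma^*+tv))=\Gamma(\ph(\sigma^*))$ for all sufficiently small $|t|$ form a linear subspace of $\R^r$ of codimension at most $m$.
\end{lem}

\begin{proof}
They form a subspace because level sets are convex. It suffices to show that this subspace meets every subspace of dimension $m+1$ non-trivially, so we may assume that $r=m+1$. Let $K\subseteq\Omega$ be a closed ball centred at $\sigma^*$, and write $\gamma=\Gamma\circ\ph$ and $f=R\circ\ph$ on $K$. Since $R\circ\ph$ is finite and concave on $\Omega$, the function $f$ is continuous. On a level set $\{\gamma=b\}$ it equals the affine function $\bar L(b,\ph(\cdot))$. The graph of $\gamma$ is closed in $K\times\B$ by continuity of $L$.

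Let $X$ be the set of points of $\interior K$ that are extreme points of their level set. We have to show that $\sigma^*\notin X$, and we show that $X$ is empty. Suppose that it is not. Write $\B$ as a union of compact sets $\B_n$. The sets $\gamma^{-1}(\B_n)$ are closed and cover $K$. Baire's theorem on $\overline X\cap\interior K$ yields an index $n$ and an open set $U\subseteq\interior K$ such that $X\cap U\ne\emptyset$ and $\gamma(X\cap U)\subseteq\B_n$. Fix $\sigma_0\in X\cap U$.

The point $(\sigma_0,f(\sigma_0))$ does not lie in the convex hull of the compact set $\{(\sigma,f(\sigma))\colon\sigma\in K\setminus U\}$. Indeed, a representation with points $\sigma_i$ and positive weights $\alpha_i$ would give
\[
\sum_i\alpha_i\big(\bar L(\gamma(\sigma_0),\ph(\sigma_i))-f(\sigma_i)\big)=0 .
\]
All terms are non-negative, so all $\sigma_i$ would lie in the level set of $\sigma_0$, contrary to extremality. By separation, there is an affine function $a$ such that $U'=\{\sigma\in K\colon a(\sigma,f(\sigma))>0\}$ satisfies $\sigma_0\in U'\subseteq U$. The set $U'$ is open.

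Let $\sigma\in U'$. On the level set of $\sigma$, the function $a(\cdot,f(\cdot))$ is affine and attains its maximum at an extreme point $\sigma'$. Then $\sigma'\in X\cap U$, and so $\gamma(\sigma)=\gamma(\sigma')\in\B_n$. Thus, on $U'$, the map $\gamma$ has a closed graph and takes values in a compact set, which makes it continuous. The Borsuk--Ulam theorem, applied to a small sphere around $\sigma_0$, gives $v\neq0$ with $\gamma(\sigma_0+v)=\gamma(\sigma_0-v)$. By convexity, this level set contains $\sigma_0$, which contradicts $\sigma_0\in X$.
\end{proof}

Lemma \ref{lem:flat} does not say how far one can move within a level set. The next result shows that, among sufficiently many parameters, one can be moved to the end of its range at the price of moderate changes in the others. The proof is inspired by rounding arguments from discrepancy theory \citep{BeckFiala1981,LovettMeka2015}.

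\begin{prop}\label{prop:free}
Let $N=300m$ and let $\ph\colon[-1,1]^N\to\Cc$ be affine. Then there are an index $j$ and a point $\theta$ with
\[
\theta_j=1,\qquad|\theta_l|\le\tfrac12\ \text{ for all $l\ne j$},\qquad\Gamma(\ph(\theta))=\Gamma(\ph(0)).
\]
\end{prop}

\begin{proof}
The set $C=\{\theta\colon\Gamma(\ph(\theta))=\Gamma(\ph(0))\}$ is compact and convex. Suppose that the assertion fails. For each $j$, separation within the hyperplane $\{\theta_j=1\}$ gives a vector $a_j\in\R^N$ with $a_{jj}=0$ and $\|a_j\|_1\le1$ such that $a_j^\top\theta>1/2$ for all $\theta\in C$ with $\theta_j=1$. (If there is no such $\theta$, take $a_j=0$.) Let $\theta^*$ maximize
\[
Q(\theta)=\sum_{j=1}^N\Big((1+\theta_j)\big(\tfrac12-a_j^\top\theta\big)+\tfrac14\theta_j^2\Big)
\]
over $C$. Put $I=\{j\colon|\theta^*_j|<1\}$ and $n=|I|$. At $\theta^*$, the $j$th summand is at most $1/4$ for $j\notin I$, and at most $3+1/4$ for $j\in I$. Therefore, $N/2=Q(0)\le N/4+3n$, that is, $n\ge25m$.

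Apply Lemma \ref{lem:flat} to the coordinates in $I$, keeping the others fixed. There is a subspace $W\subseteq\R^I$ of codimension $d\le m$ along which $\theta^*$ can be moved in both directions within $C$. By maximality, the quadratic part of $Q$ is non-positive on $W$. With $A=(a_{jl})_{j,l\in I}$, this means that $\|v\|_2^2/4\le v^\top Av$ for $v\in W$. Sum this over an orthonormal basis of $W$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Since $\tr A=0$ and the rows of $A$ have Euclidean norm at most one, the Cauchy--Schwarz inequality gives
\[
\frac{n-m}4\le\frac{n-d}4\le\tr A-\tr(A\Pi)\le\sqrt{nd}\le\sqrt{nm}.
\]
This is false for $n\ge25m$.
\end{proof}

\subsection{The minimal expected score}

Assume now in addition that $L\ge0$. Then $R$ is finite on $\M$, and $R(F+G)\ge R(F)$ for $F,G\in\M$. On $\Cc$, the function $R$ is affine precisely along the level sets of $\Gamma$; see \citet{FrongilloKash2021} and \citet[Lemma 5]{Jia2026}. We shall need information on $R$ outside $\Cc$, where $\Gamma$ is undefined and the infimum need not be attained.

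\begin{defn}[Caps and rank]
Let $\Y\subseteq\O$ be finite. An \emph{$r$-cap over $\Y$} consists of a compact convex set $K\subseteq\R^r$ with non-empty interior, an affine map $\ph\colon K\to\M(\Y)$ and a linear function $\lambda$ on $\R^r$, such that all maximizers of $R\circ\ph-\lambda$ lie in $\interior K$. The \emph{rank} $\rho(\Y)$ is the supremum of those $r$ for which there is an $r$-cap over $\Y$.
\end{defn}

Maximizers exist by upper semicontinuity. A $0$-cap always exists, since $\R^0$ is its own interior, and $\rho(\Y)$ increases with $\Y$.

\begin{lem}\label{lem:cap}
Let $(K,\ph,\lambda)$ be an $r$-cap.
\begin{enumerate}[\upshape (i)]
\item There is a convex set $\Uu\subseteq\M$, containing a positive multiple of every element of $\M$, such that for $G\in\Uu$ all maximizers of $\sigma\mapsto R(\ph(\sigma)+G)-\lambda(\sigma)$ lie in $\interior K$.
\item We have $r\le m$.
\end{enumerate}
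\end{lem}

\begin{proof}
For $r=0$ take $\Uu=\M$. Let $r\ge1$, let $c$ be the maximum of $R\circ\ph-\lambda$, and choose $\eps>0$ such that this function is smaller than $c-\eps$ on $\partial K$. By compactness, there are $b_1,\dots,b_n\in\B$ with $\min_i\bar L(b_i,\ph(\sigma))-\lambda(\sigma)<c-\eps$ on $\partial K$. Put $\Uu=\{G\in\M\colon\max_i\bar L(b_i,G)<\eps\}$. For $G\in\Uu$, the function in (i) is smaller than $c$ on $\partial K$, whereas its maximum is at least $c$. This proves (i).

For (ii), take $G\in\Uu\cap\Cc$. By \eqref{eq:ideal}, the map $\ph+G$ takes values in $\Cc$. The maximizers in (i) form a compact convex subset of $\interior K$. Let $\sigma^*$ be an extreme point of it. If $r>m$, Lemma \ref{lem:flat} gives a non-trivial segment centred at $\sigma^*$ on which $\Gamma(\ph(\cdot)+G)$ is constant. On this segment the function in (i) is affine with a maximum at the centre, so it is constant. This contradicts the choice of $\sigma^*$.
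\end{proof}

Thus the rank can grow at most $m$ times along an increasing sequence of sets. Where it does not grow, $R$ becomes linear after each observation is replaced by a suitable mixture.

\begin{prop}\label{prop:linear}
Let $\Y_0\subseteq\O$ be finite. There are probability measures $E_y$, $y\in\O$, with $y\in\supp E_y\subseteq\Y_0\cup\{y\}$ such that
\begin{equation}\label{eq:linear}
R\Big(\sum_{y\in\Y}\alpha_yE_y\Big)=\sum_{y\in\Y}\alpha_yR(E_y)
\end{equation}
for all finite $\Y\supseteq\Y_0$ with $\rho(\Y)=\rho(\Y_0)$ and all $\alpha_y\ge0$.
\end{prop}

\begin{proof}
Let $(K,\ph,\lambda)$ be an $r$-cap over $\Y_0$ with $r=\rho(\Y_0)$, and take $\Uu$ from Lemma \ref{lem:cap}. The function
\[
h(G)=\max_{\sigma\in K}\big(R(\ph(\sigma)+G)-\lambda(\sigma)\big)
\]
is concave. We claim that it is affine on $\Uu\cap\M(\Y)$ for each $\Y$ as in the statement. Otherwise there is a segment $G_t=(1-t)G_0+tG_1$ in this set with $h(G_t)>(1-t)h(G_0)+th(G_1)$ for some $t$. Consider
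\[
(\sigma,t)\mapsto R(\ph(\sigma)+G_t)-\lambda(\sigma)-t\big(h(G_1)-h(G_0)\big)
\]
on $K\times[0,1]$. Each maximizer has $0<t<1$ by the strict inequality, and $\sigma\in\interior K$ because $G_t\in\Uu$. This is an $(r+1)$-cap over $\Y$, a contradiction.

For $y\in\O$, choose $\eps_y>0$ with $\eps_y\delta_y\in\Uu$ and a maximizer $\sigma_y$ in the definition of $h(\eps_y\delta_y)$. Put $E_y=\ph(\sigma_y)+\eps_y\delta_y$. If the weights $\alpha_y$, $y\in\Y$, sum to one, then
\begin{align*}
R\Big(\sum_y\alpha_yE_y\Big)&\le h\Big(\sum_y\alpha_y\eps_y\delta_y\Big)+\lambda\Big(\sum_y\alpha_y\sigma_y\Big)\\
&=\sum_y\alpha_y\big(h(\eps_y\delta_y)+\lambda(\sigma_y)\big)=\sum_y\alpha_yR(E_y).
\end{align*}
Concavity gives the reverse inequality. By homogeneity, \eqref{eq:linear} holds for all non-negative weights, and it persists when each $E_y$ is normalized.
\end{proof}

\section{Order-sensitivity}\label{sec:os}

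\subsection{Barriers}

A violation of order-sensitivity might be tolerated if it were always small relative to the scores being compared. Our results exclude this as well. For a strictly $\F$-consistent score $L$ of a functional $\Gamma\colon\F\to\B$, denote the \emph{excess score} by
\[
e(b,F)=\bar L(b,F)-\bar L(\Gamma(F),F).
\]

\begin{defn}[Barrier]
Let $\B\subseteq\R^m$ be convex. The score $L$ has a \emph{barrier} on $\F$ if there is a $\delta>0$ such that for every $\eps>0$ there are $F\in\F$, $z\in\B$ and $x\in[\Gamma(F),z]$ with
\[
e(z,F)<\eps\qquad\text{and}\qquad e(x,F)\ge\delta .
\]
\end{defn}

\begin{rem}
A barrier rules out the inequality $e(x,F)\le\omega(e(z,F))$, for all $F$, $z$ and $x\in[\Gamma(F),z]$, whenever $\omega$ is increasing with $\omega(0+)=0$. The choice $\omega(s)=s$ is order-sensitivity on line segments, and $\omega(s)=cs$ is order-sensitivity up to a factor $c$. In particular, a score with a barrier is neither componentwise nor metrically order-sensitive \citep[Lemma 3.5]{FisslerZiegel2017}, and its expected scores are not all quasi-convex.
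\end{rem}

\subsection{Changes of coordinates}

Let $M$ be a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of non-positive curvature, with distance $d$. Any two points are joined by a unique geodesic, and the distance to a closed, geodesically convex set is convex along geodesics. For these and related standard facts we refer to \citet[Chapter II.2]{BridsonHaefliger1999}.

Let $\O=M$, and let $\F$ be the convex class of finitely supported distributions whose support is not contained in a geodesic. The function $d(\cdot,y)$ is strictly convex along each complete geodesic that misses $y$. Hence, for $F\in\F$, the expected distance has a unique minimizer $T(F)$, the \emph{geometric median} \citep{FletcherETAL2009}.

We use Beltrami's theorem in its form without differentiability assumptions on the chart (\citealp[\S15]{Busemann1955}; see also \citealp{Brickell1965}): if a homeomorphism from a connected Riemannian manifold of dimension $k\ge2$ onto an open subset of $\R^k$ maps geodesic segments onto straight segments, then the manifold has constant curvature.

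\begin{thm}\label{thm:median}
Let $T\colon\F\to M$ be the geometric median on a Hadamard manifold of dimension $k\ge2$. The following assertions are equivalent.
\begin{enumerate}[\upshape (i)]
\item $M$ has constant curvature.
\item There is a homeomorphism $h$ from $M$ onto a convex set $\B\subseteq\R^k$ such that $h\circ T$ has a strictly $\F$-consistent score which is $\F$-order-sensitive on line segments.
\item There is such a homeomorphism for which $h\circ T$ has a strictly $\F$-consistent score without a barrier on $\F$.
\end{enumerate}
\end{thm}

\begin{proof}
Under (i), $M$ is a Euclidean or a hyperbolic space. Let $h$ be the Cartesian or the Klein chart, in which geodesics are straight. Then the score $d(h^{-1}(b),y)$ satisfies (ii). Clearly, (ii) implies (iii).

Let $h$ and $L$ be as in (iii). For each $x\in M$, choose $G_x\in\F$ with mass greater than $1/2$ at $x$. The triangle inequality gives $T(G_x)=x$. Fix $p\ne q$ in $M$, let $J$ be the geodesic segment between them, and put $F_0=(\delta_p+\delta_q)/2$. The minimizers of the expected distance under $F_0$ are the points of $J$. For $0<\eps<1$, let $F_{x,\eps}=(1-\eps)F_0+\eps G_x\in\F$.

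If $x\in J$, then $T(F_{x,\eps})=x$ for all $\eps$, and letting $\eps\to0$ shows that $h(x)$ minimizes $\bar L(\cdot,F_0)$. Conversely, if $h(x)$ minimizes $\bar L(\cdot,F_0)$, then it minimizes $\bar L(\cdot,F_{x,\eps})$. So $T(F_{x,\eps})=x$ for all $\eps$, and $x\in J$ in the limit. Thus the set of minimizers of $\bar L(\cdot,F_0)$ is $h(J)$.

For each $b\in\B$, it follows that $e(b,F_{p,\eps})$ converges, as $\eps\to0$, to $\bar L(b,F_0)-\min\bar L(\cdot,F_0)$. The limit vanishes for $b=h(q)$. As there is no barrier, it vanishes for all $b\in[h(p),h(q)]$. Hence this segment is contained in the arc $h(J)$. Having the same end points, the two coincide. The set $\B$ is open by invariance of domain, and Beltrami's theorem gives (i).
\end{proof}

\begin{exmp}
The positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant distance $\|\log(x^{-1/2}yx^{-1/2})\|_{\mathrm F}$ form a Hadamard manifold which has both vanishing and negative sectional curvatures. So every strictly consistent score for the corresponding median has a barrier. This is true whether the forecast is expressed by the matrix, its inverse, its logarithm, its Cholesky factor, or any other convex global chart.
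\end{exmp}

\subsection{Auxiliary forecasts}

The last proof uses that a forecast for $h\circ T$ is determined by the value of $T$. With auxiliary forecasts this is lost. They can record, for instance, the two points $p$ and $q$, so that different geodesics are handled in different parts of the action domain. We now construct a functional which presents more such difficulties at once than finitely many forecasts can keep track of.

\subsubsection{The mean of a random half-plane}

Let $\A\subseteq\R^2$ be the open unit disc, and let $g_0$ be the hyperbolic metric of curvature $-1$ in the Klein model, whose geodesics are the chords of $\A$. Let $g$ be a smooth Riemannian metric on $\A$ that equals $g_0$ outside a compact set and has curvature at most $-1/2$. Denote its distance by $d$. A \emph{half-plane} is the closure in $\A$ of one of the two sides of a complete $g$-geodesic. Two half-planes are \emph{opposed} if their distance is positive.

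Let $\O$ be the set of half-planes, and let $\F$ consist of the finitely supported distributions on $\O$ whose support contains two opposed half-planes. This class is convex and satisfies \eqref{eq:ideal}. We consider the score
\begin{equation}\label{eq:S}
S(x,H)=d(x,H)^2,\qquad x\in\A,\ H\in\O .
\end{equation}
One may think of $H$ as a possibly erroneous statement on which side of a geodesic an object lies. Conflicting statements are reconciled by least squares.

Opposed half-planes are easily produced. Let $c$ be a complete geodesic with unit speed, and let $c(\pi(x))$ be its point nearest to $x$. The function $\pi$ is $1$-Lipschitz, and its level sets are the geodesics perpendicular to $c$. For $\eps>0$, the sets
\begin{equation}\label{eq:opposed}
H^+=\{\pi\ge\eps\},\qquad H^-=\{\pi\le-\eps\}
\end{equation}
are therefore half-planes at distance $2\eps$.

\begin{prop}\label{prop:T}
For each $F\in\F$, the function $\bar S(\cdot,F)$ has a unique minimizer $T(F)$. The functional $T\colon\F\to\A$ is elicitable, surjective, identifiable and mixture-continuous. If $g=g_0$, then $S$ is $\F$-order-sensitive on line segments for $T$.
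\end{prop}

\begin{proof}
The function $\bar S(\cdot,F)$ is convex along geodesics. Let $H,H'\in\supp F$ be opposed. If a sublevel set were unbounded, it would contain a geodesic ray at bounded distance from both $H$ and $H'$. Each of these closed convex sets would then contain a ray asymptotic to it. Since the curvature is at most $-1/2$, the distances from the first ray to $H$ and to $H'$ would tend to zero, which is impossible. So sublevel sets are compact, and there is a minimizer.

Suppose that $x_0\ne x_1$ are minimizers. Then $d(\cdot,H)^2$ and $d(\cdot,H')^2$ are affine on the geodesic segment between them. The square of a non-negative convex function is affine only if the function is constant. So we may assume that $d(\cdot,H)$ is a positive constant on this segment. Let $p_i$ be the point of $H$ nearest to $x_i$. We have $p_0\neq p_1$, since otherwise the midpoint of the segment would be closer to $H$. As $d(x_i,p_i)$ is the distance between the segment and $H$, all four angles of the quadrilateral $x_0x_1p_1p_0$ are at least $\pi/2$. Such a quadrilateral bounds a flat rectangle \citep[Theorem II.2.11]{BridsonHaefliger1999}, contrary to negative curvature. Thus $T$ is well defined and elicitable.

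For the pair \eqref{eq:opposed}, we have $T((\delta_{H^+}+\delta_{H^-})/2)=c(0)$, which gives surjectivity. The squared distance to a half-plane is continuously differentiable, and critical points of geodesically convex functions are minimizers. Hence $V=\nabla_xS$ identifies $T$. For a fixed $x_0$, the values of $T$ on mixtures of $F$ and $G$ lie in the compact set $\{\bar S(\cdot,F)\le\bar S(x_0,F)\}\cup\{\bar S(\cdot,G)\le\bar S(x_0,G)\}$. Together with the uniqueness of minimizers, this gives mixture-continuity. Finally, $\bar S(\cdot,F)$ increases along geodesics starting at $T(F)$, and these are straight if $g=g_0$.
\end{proof}

We shall choose $g$ so that it contains finite configurations which cannot be imitated by convex sets in $\R^m$.

\begin{defn}[Obstruction]\label{def:obstruction}
An \emph{$m$-obstruction} consists of a finite set $P\subseteq\A$ and finitely many pairs $(H^+_\ell,H^-_\ell)$ of opposed half-planes with the following properties.
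\begin{enumerate}[(a)]
\item For each $\ell$, the sets $P^\pm_\ell=P\cap\interior H^\pm_\ell$ are non-empty, and their union is $P$.
\item For every family $(b_p)_{p\in P}$ in $\R^m$, there is an $\ell$ with
\[
\conv\{b_p\colon p\in P_\ell^+\}\cap\conv\{b_p\colon p\in P_\ell^-\}\ne\emptyset .
\]
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:metric}
Arbitrarily close to $g_0$ in the $C^\infty$ topology there is a metric $g$ as above, together with a non-empty set $\Lambda\subseteq\A$, such that the following holds. For every $m\ge1$ and every open set $U$ meeting $\Lambda$, there is an $m$-obstruction with $P\subseteq\Lambda\cap U$. It has at most $2s^3$ points and at most $s^3$ pairs, where $s=8(3m+1)$.
\end{prop}

The proof is given in Appendix \ref{app}.

\subsubsection{The lower bound}

\begin{thm}\label{thm:main}
Let $g$ be as in Proposition \ref{prop:metric}, and let $T\colon\F\to\A\subseteq\R^2$ be the functional elicited by \eqref{eq:S}. Let $m\ge1$, let $\B\subseteq\R^m$ be convex and $\sigma$-compact, and let $\Gamma\colon\F\to\B$ satisfy $T=\psi\circ\Gamma$ for some map $\psi$. Suppose that $L\colon\B\times\O\to\R$ is strictly $\F$-consistent for $\Gamma$ and that $L(\cdot,H)$ is continuous and bounded below for each $H\in\O$. Then $L$ has a barrier on $\F$. In particular, $L$ is not $\F$-order-sensitive on line segments.

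Moreover, for each $m$ there is a set $\O_m\subseteq\O$ with $\log|\O_m|=O(m^2\log(m+1))$ such that the assertion for this $m$ remains true when $\O$ and $\F$ are replaced by $\O_m$ and $\F\cap\M(\O_m)$.
\end{thm}

The idea is to nest many obstructions, each in a small neighbourhood of a point of the preceding one. By the results of Section \ref{sec:analytic}, an $m$-dimensional forecast cannot respond to all of them. At an obstruction to which it does not respond, the absence of barriers produces convex sets which violate Definition \ref{def:obstruction}(b).

\begin{proof}
It suffices to prove the last assertion, from which the first follows by restriction. Subtracting $\inf_bL(b,H)$ does not change the excess scores, so we assume that $L\ge0$. Suppose that $L$ has no barrier.

\smallskip\noindent\emph{Step 1: A tree of obstructions.}
Let $N=300m$. We build a rooted tree of depth $(m+1)N$, independently of $L$. Each node carries a finite set $\Y$ of half-planes whose interiors have a point of $\Lambda$ in common. We denote nodes by their sets, and the root is $\emptyset$. At a node $\Y$ of depth less than $(m+1)N$, Proposition \ref{prop:metric} provides an $m$-obstruction with point set
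\[
P_\Y\subseteq\Lambda\cap\bigcap_{H\in\Y}\interior H .
\]
For $p\in P_\Y$, let $\Hh_{\Y,p}$ be the set of half-planes of this obstruction that contain $p$. The children of $\Y$ are the sets $\Y\cup\Hh_{\Y,p}$, $p\in P_\Y$. By Definition \ref{def:obstruction}(a), $p$ is an interior point of all half-planes in the corresponding child, and each half-plane of the obstruction belongs to some child. Let $\O_m$ be the union of all nodes. The bound on $|\O_m|$ follows from the sizes in Proposition \ref{prop:metric}. From now on, $\M$ and $\Cc$ refer to $\O_m$.

There is a node $\Y_0$ of depth at most $mN$ all of whose descendants within $N$ generations have rank $\rho(\Y_0)$. Otherwise, starting at the root, we could increase the rank $m+1$ times, contrary to Lemma \ref{lem:cap}(ii). Let $\Tt$ be the subtree formed by $\Y_0$ and these descendants.

\smallskip\noindent\emph{Step 2: Normalization of the score.}
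Take the probability measures $E_H$, $H\in\O_m$, from Proposition \ref{prop:linear} for $\Y_0$. Put
\[
F^\sharp=\sum_HF(\{H\})E_H,\qquad L^\sharp(b,H)=\bar L(b,E_H)-R(E_H),\qquad\Gamma^\sharp(F)=\Gamma(F^\sharp).
\]
The map $F\mapsto F^\sharp$ preserves mass, and it maps $\Cc$ into $\Cc$ because $H\in\supp E_H$. The score $L^\sharp$ is continuous, non-negative and strictly consistent for $\Gamma^\sharp$. Its excess score at $(b,F)$ is $e(b,F^\sharp)$, so it has no barrier either. Its minimal expected score $R^\sharp$ satisfies
\begin{align}
R^\sharp(F)&=0&&\text{if $F\in\M(\Y)$ for some $\Y\in\Tt$,}\label{eq:zero}\\
R^\sharp(\delta_H+\delta_{H'})&>0&&\text{if $H,H'$ are opposed and each lies in a node of $\Tt$.}\label{eq:positive}
\end{align}
The first statement is \eqref{eq:linear}. Suppose that the second fails. Then $b=\Gamma^\sharp(\delta_H+\delta_{H'})$ satisfies $L^\sharp(b,H)=L^\sharp(b,H')=0$, that is, it minimizes both $\bar L(\cdot,E_H)$ and $\bar L(\cdot,E_{H'})$. It follows that
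\[
T\big(\alpha E_H+(1-\alpha)E_{H'}\big)=\psi(b)\qquad\text{for all $\alpha\in(0,1)$.}
\]
Letting $\alpha\to1$, we see that $\psi(b)$ minimizes $\bar S(\cdot,E_H)$. The support of $E_H$ lies in $\Y_0\cup\{H\}$, and these half-planes have a common point. So the minimum is zero, and $\psi(b)\in H$. In the same way $\psi(b)\in H'$, which is impossible.

In the rest of the proof we work only with $L^\sharp$, $\Gamma^\sharp$ and $R^\sharp$, and we omit the superscript.

\smallskip\noindent\emph{Step 3: A single obstruction.}
Let $\Y$ be a node of $\Tt$ that is not a leaf of $\Tt$, let $F\in\M(\Y)$, and let $w>0$. For $p\in P_\Y$ and $\eta>0$, call $b\in\B$ \emph{$(p,\eta)$-free} if for every $H\in\Hh_{\Y,p}$ we have $b=\Gamma(\tilde F)$ for some $\tilde F\in\Cc$ of the form
\begin{equation}\label{eq:form}
\tilde F=F'+w\delta_H+G',\qquad F',G'\in\M,\quad\tfrac12F\le F'\le2F,\quad|G'|\le\eta .
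\end{equation}
We claim that there are $p\in P_\Y$ and $\eta>0$ for which no point is $(p,\eta)$-free.

Assume the contrary. For each half-plane $H$ of the obstruction at $\Y$, put $f_H=\bar L(\cdot,F+w\delta_H)$. By \eqref{eq:zero}, $\inf f_H=0$. By \eqref{eq:positive}, there is a $\kappa>0$ with
\begin{equation}\label{eq:kappa}
f_{H^+_\ell}+f_{H_\ell^-}\ge\kappa\qquad\text{on $\B$, for all $\ell$.}
\end{equation}
The measures \eqref{eq:form} with $\eta\le1$ have masses between $w$ and $2|F|+w+1$. Also, $\bar L(\cdot,\tilde F)=e(\cdot,\tilde F)+R(\tilde F)$, where both summands are non-negative. The absence of a barrier therefore implies that for each $\delta>0$ there is an $\eps>0$ such that, for all these $\tilde F\in\Cc$ and all $z\in\B$,
\begin{equation}\label{eq:modulus}
\bar L(z,\tilde F)<\eps\quad\implies\quad\bar L(\cdot,\tilde F)<\delta\ \text{ on }[\Gamma(\tilde F),z].
\end{equation}
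Write $P_\Y=\{p_1,\dots,p_n\}$. Put $\beta_n=\kappa/2$, and choose $\beta_{i-1}\in(0,\beta_i]$, for $i=n,\dots,1$, such that \eqref{eq:modulus} holds with $\delta=\beta_i/2$ and $\eps=3\beta_{i-1}$.

We construct points $b_{p_i}$ and non-empty polytopes $C^i_H\subseteq\B$ such that $f_H<\beta_i$ on $C_H^i$. Let $C_H^0$ be a single point at which $f_H<\beta_0$. Suppose that the polytopes $C^{i-1}_H$ have been defined. The finitely many functions $L(\cdot,H')$, $H'\in\O_m$, are bounded on their union. So there is an $\eta\in(0,1]$ such that $\bar L(\cdot,G')\le\beta_{i-1}$ on this union whenever $|G'|\le\eta$. Let $b_{p_i}$ be $(p_i,\eta)$-free, and set
\[
C^i_H=\begin{cases}\conv\big(C_H^{i-1}\cup\{b_{p_i}\}\big),&H\in\Hh_{\Y,p_i},\\ C_H^{i-1},&\text{otherwise.}\end{cases}
\]
In the first case, take $\tilde F$ as in \eqref{eq:form} with $\Gamma(\tilde F)=b_{p_i}$. Each $x\in C^i_H$ lies on a segment $[b_{p_i},z]$ with $z\in C_H^{i-1}$. We have $\bar L(z,\tilde F)\le2f_H(z)+\beta_{i-1}<3\beta_{i-1}$. Hence \eqref{eq:modulus} gives $f_H(x)\le2\bar L(x,\tilde F)<\beta_i$, as required.

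In the end, $C_H^n$ is convex and contains $b_p$ for all $p\in P_\Y\cap H$. By \eqref{eq:kappa}, the polytopes $C^n_{H^+_\ell}$ and $C^n_{H_\ell^-}$ are disjoint for every $\ell$. This contradicts Definition \ref{def:obstruction}(b) and proves the claim.

\smallskip\noindent\emph{Step 4: Descent through the tree.}
Start at $\Y_0$ with $F_0=0$. For $j=1,\dots,N$, choose $w_j>0$ such that $w_j|\O_m|\le\eta_l/(2N)$ for all $l<j$. Apply Step 3 to $(\Y_{j-1},F_{j-1},w_j)$ to obtain $p_j$ and $\eta_j$, and put
\[
\Hh_j=\Hh_{\Y_{j-1},p_j},\qquad\Y_j=\Y_{j-1}\cup\Hh_j,\qquad F_j=F_{j-1}+w_j\sum_{H\in\Hh_j}\delta_H .
\]
Finally, choose $G\in\Cc$ with $|G|\le\eta_l/(2N)$ for all $l$. Then
\begin{equation}\label{eq:tail}
|F_N-F_j+G|\le\eta_j/2\qquad\text{for $j=1,\dots,N$.}
\end{equation}
Let $b=\Gamma(F_N+G)$. At stage $j$, this point is not $(p_j,\eta_j)$-free. So there is a half-plane $H_j\in\Hh_j$ such that $\Gamma(\tilde F)\ne b$ for all $\tilde F\in\Cc$ of the form \eqref{eq:form} with $(F,w,H,\eta)=(F_{j-1},w_j,H_j,\eta_j)$. Define
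\[
D_j=w_j\sum_{H\in\Hh_j\setminus\{H_j\}}\delta_H,\qquad\ph(\theta)=F_N+G-\sum_{j=1}^N\theta_jD_j,\quad\theta\in[-1,1]^N .
\]
Since $\ph(\theta)\ge G$, the map $\ph$ takes values in $\Cc$. Proposition \ref{prop:free} gives $j$ and $\theta$ with $\Gamma(\ph(\theta))=b$, $\theta_j=1$ and $|\theta_l|\le1/2$ for $l\neq j$. We can write
\[
\ph(\theta)=\Big(F_{j-1}-\sum_{l<j}\theta_lD_l\Big)+w_j\delta_{H_j}+\Big(F_N-F_j+G-\sum_{l>j}\theta_lD_l\Big).
\]
As $\sum_{l<j}D_l\le F_{j-1}$, the first bracket lies between $F_{j-1}/2$ and $2F_{j-1}$. As $\sum_{l>j}D_l\le F_N-F_j$, the second bracket is non-negative, and by \eqref{eq:tail} its mass is at most $\eta_j$. This contradicts the choice of $H_j$.
\end{proof}

\begin{rem}
\begin{enumerate}[(i)]
\item The dimension of $T$ cannot be lowered, by the results on real-valued functionals recalled in the Introduction.
\item The convexity of $\B$ cannot be omitted. If $\A$ is mapped homeomorphically onto a piece of a sphere in $\R^3$, then no three forecasts are collinear, and order-sensitivity on line segments reduces to consistency.
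\item The size of $\O_m$ has to grow with $m$. On $\O_m$, one can elicit the whole probability vector with the quadratic score, which is order-sensitive on line segments.
\item The classes in Theorem \ref{thm:main} are convex but not closed. The proof uses distributions close to those under which all half-planes have a common point, and it gives no information on compact subclasses.
\item Boundedness from below is automatic if $\B$ is compact. In general it is a restriction, which excludes, for example, the homogeneous score for (mean, variance) in \citet[Section 3.4.1]{FisslerZiegel2017}. Theorem \ref{thm:median} does not need it. We do not know whether it can be removed from Theorem \ref{thm:main}.
\end{enumerate}
\end{rem}

\appendix
\section*{Appendix}

\section{Construction of the metric}\label{app}

We start from a configuration of points and lines with many incidences, namely the grid of \citet{Elekes2002}, and bend each line slightly above or below each of its points. This produces more sign patterns than hyperplanes in $\R^m$ can. Counting sign patterns in this way goes back to \citet{AlonFranklRodl1985}; see also \citet{AlonMoranYehudayoff2016}. Local perturbations of incidences are used by \citet{FoxPachSuk2024} to produce many arrangements of pseudo-segments.

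We need the theorem of \citet{Warren1968}: if $n\ge\nu$, then $n$ real polynomials of degree at most $D$ in $\nu$ variables take at most $(4\mathrm eDn/\nu)^\nu$ sign vectors in $\{-1,1\}^n$.

\begin{lem}\label{lem:signs}
Let $m\ge1$ and $s=8(3m+1)$. There are a set $P$ of $2s^3$ points and a set of $s^3$ non-vertical lines in $\R^2$, and signs $\sigma(p,\ell)\in\{-1,1\}$ for the pairs with $p\in\ell$, with the following property. There are no points $b_p\in\R^m$ and affine functions $a_\ell\colon\R^m\to\R$ such that $\sigma(p,\ell)\,a_\ell(b_p)>0$ whenever $p\in\ell$.
\end{lem}

\begin{proof}
Take $P=\{1,\dots,s\}\times\{1,\dots,2s^2\}$ and the lines $x_2=ix_1+j$ with integers $1\le i\le s$ and $1\le j\le s^2$. Each line contains $s$ points of $P$, so there are $n=s^4$ incidences. The numbers $a_\ell(b_p)$ are quadratic polynomials in the coordinates of the $b_p$ and the coefficients of the $a_\ell$. The number of these variables is $\nu=(3m+1)s^3=n/8$. By Warren's theorem, at most $(64\mathrm e)^\nu<256^\nu=2^n$ sign vectors occur.
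\end{proof}

\begin{lem}\label{lem:bend}
Let $D$ be an open Euclidean disc whose closure lies in $\A$. Scale and translate the configuration of Lemma \ref{lem:signs} so that $P\subseteq D$. There is a smooth function $\phi$ with compact support in $D\setminus P$, arbitrarily small in $C^\infty$, such that each chord $\ell\cap D$ can be replaced by a geodesic arc $\gamma_\ell\subseteq D$ of $\mathrm e^{2\phi}g_0$ with the following properties. The arc is a graph, coincides with the chord near $\partial D$, and avoids $P$. A point $p\in P\cap\ell$ lies above it if and only if $\sigma(p,\ell)=1$.
\end{lem}

\begin{proof}
Write $\ell$ as $\{\xi_\ell=0\}$, where $\xi_\ell(x)$ is $x_2$ minus an affine function of $x_1$. Choose a smooth function $u_\ell$ of $x_1$, compactly supported in the open interval covered by $\ell\cap D$, which equals $-\sigma(p,\ell)$ near the abscissa of each $p\in P\cap\ell$ and is constant near the abscissa of each crossing of $\ell$ with another line. For small $\tau>0$, let
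\[
\zeta_\ell(x)=\xi_\ell(x)-\tau u_\ell(x_1),\qquad\gamma_\ell=\{x\in D\colon\zeta_\ell(x)=0\}.
\]
This arc has the required position. It is straight, and hence a $g_0$-geodesic, except over the compact set $J_\ell=\supp u_\ell'$.

Let $\chi$ be a smooth function on $\R$ that equals one near zero. We take its support so small that the compact sets $\{x\colon x_1\in J_\ell,\ \xi_\ell(x)\in\supp\chi\}$ lie in $D\setminus P$ and that each of them avoids the other lines. For small $\tau$, each also avoids the other arcs. Let $n_\ell$ be a $g_0$-unit normal of $\gamma_\ell$, and let $\kappa_\ell$ be the corresponding geodesic curvature. We regard $k_\ell=\kappa_\ell/\partial_{n_\ell}\zeta_\ell$, evaluated on $\gamma_\ell$, as a function of $x_1$. It is supported in $J_\ell$, depends smoothly on $(\tau,x_1)$, and vanishes for $\tau=0$. Put
\[
\phi(x)=\sum_\ell\chi(\xi_\ell(x))\,k_\ell(x_1)\,\zeta_\ell(x).
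\]
Then $\phi\to0$ in $C^\infty$ as $\tau\to0$, and for small $\tau$ we have $\partial_{n_\ell}\phi=\kappa_\ell$ on $\gamma_\ell$. The geodesic curvature of $\gamma_\ell$ in the metric $\mathrm e^{2\phi}g_0$ is $\mathrm e^{-\phi}(\kappa_\ell-\partial_{n_\ell}\phi)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:metric}]
We construct metrics $g_i=\exp(2\phi_1+\dots+2\phi_i)g_0$, increasing finite sets $\Lambda_i\subseteq\{\|x\|_2<1/2\}$, and increasing finite families of marked complete $g_i$-geodesics. Throughout, $g_i=g_0$ near each point of $\Lambda_i$. We begin with $\Lambda_0=\{0\}$ and no marked geodesics. Stage $i$ treats a pair $(q_i,m_i)\in\Lambda_{i-1}\times\{1,2,\dots\}$. By diagonal enumeration, we arrange that each pair $(q,m)$ with $q\in\Lambda=\bigcup_i\Lambda_i$ is treated infinitely often.

The marked geodesics form a closed, nowhere dense set. Hence, within Euclidean distance $1/i$ of $q_i$, there is an open disc $D_i\subseteq\{\|x\|_2<1/2\}$ on which $g_{i-1}=g_0$ and whose closure avoids $\Lambda_{i-1}$ and all marked geodesics. Apply Lemma \ref{lem:bend} to $D_i$ and $m_i$ to obtain $\phi_i$ and a point set $P_i$, and put $\Lambda_i=\Lambda_{i-1}\cup P_i$. We take the functions $\phi_i$ so small that $\sum_i\phi_i$ converges in $C^\infty$ to a function in a prescribed neighbourhood of zero, and that all $g_i$ and their limit $g$ have curvature at most $-1/2$.

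Straight segments in $D_i$ are $g_{i-1}$-geodesics. By uniqueness of geodesics, the complete $g_{i-1}$-geodesic extending a chord $\ell\cap D_i$ meets $D_i$ only in that chord. Replacing the chord by $\gamma_\ell$ gives a complete $g_i$-geodesic, which we mark. The parts of $D_i$ above and below $\gamma_\ell$ lie on different sides of it. All later functions $\phi_j$ vanish near this curve, so it is also a geodesic of $g$.

It remains to see that $P_i$ is the point set of an $m_i$-obstruction for $g$. Discard the lines $\ell$ on which $\sigma(\cdot,\ell)$ is constant. For each remaining line, apply \eqref{eq:opposed} to a $g$-geodesic $c$ that crosses the marked geodesic perpendicularly at $c(0)$, towards its upper side. The marked geodesic is then $\{\pi=0\}$. As it avoids $P_i$, a small $\eps$ yields opposed half-planes $H^\pm_\ell$ whose interiors contain the points of $P_i$ above and below $\gamma_\ell$, respectively. This is Definition \ref{def:obstruction}(a). If (b) failed for a family $(b_p)$, then for each remaining line an affine function $a_\ell$ would strictly separate the two convex hulls. With constant functions for the discarded lines, this would contradict Lemma \ref{lem:signs}.

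Finally, if $U$ is open and contains $q\in\Lambda$, then $D_i\subseteq U$ at some stage $i$ that treats $(q,m)$.
\end{proof}

\end{document}
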